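\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eod}{\hfill$\Box$}
\newcommand{\qedd}{\hfill$\blacksquare$}

\title{Implementing mixed-strategy generalized Nash equilibria with
constraint violation independent of the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

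\begin{abstract}
A mixed-strategy generalized Nash equilibrium of a mixed-integer game meets
the shared constraints only on average. When $N$ agents randomize
independently, the expected violation can be of order $\sqrt N$. We show that,
if the mixed extension is monotone, a coordinator can remove the dependence on
$N$ by correlating the draws, while every mixed strategy and every incentive
stays exactly the same. With $m$ shared constraints, the expected violation of
each can be made $O(\sqrt m)$ times the largest Euclidean load change of one
agent, and this order is optimal. If the actions used by each agent have
componentwise ordered loads, the violation can be bounded in every play, and
the best bound valid for all $N$ is $2^{\Theta(m)}$ individual loads. For
replicas of finitely many arbitrary agent types, a bounded violation in every
play can be guaranteed if and only if the load covariance matrix is completely
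positive. The first two bounds are existence results.
\end{abstract}

\section{Introduction}

Agents that share a limited resource often take discrete decisions. Households
switch appliances on a common feeder, vehicles occupy charging points, and
users send integer flows over common links. Such situations are modelled as
generalized mixed-integer games, in which both the costs and the constraints
couple the agents. A pure generalized Nash equilibrium need not exist in these
games. The available methods rely on a potential function \cite{sagratella}, or
search for exact or approximate equilibria by convexification and branching
\cite{harks,duguet}.

Ananduta and Grammatico \cite{AG} proposed to randomize the integer decisions.
They introduced the mixed-strategy generalized Nash equilibrium (MS-GNE) and
designed distributed Bregman algorithms for games whose mixed extension is
monotone. The price of this convexification is that the shared constraints are
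imposed only in expectation. If many comparable agents randomize independently,
a binding constraint fails in about half of the plays, by an amount of order
$\sqrt N$. This matters when the constraint is a physical capacity. Chance
constraints \cite{krusniak} limit the probability of failure, but they define
a different equilibrium problem.

We ask whether the equilibrium itself can be played more safely. The
semi-decentralized scheme of \cite{AG} already has a coordinator, who could
draw the actions jointly and recommend them privately, as in a correlated
equilibrium \cite{aumann,bernasconi,boufous}. Dependent rounding can preserve
the individual strategies while nearly meeting the constraints
\cite{budish,bansal}, in the spirit of the Shapley--Folkman lemma \cite{starr}.
However, a recommendation then carries information about the other agents, so
following it may cease to be optimal. The schemes in \cite{bansal,harshaw}
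bound the covariance matrix by a multiple of the independent one, but do not
reproduce it. The recent solution of the Koml\'os problem \cite{guo} yields one
balanced outcome and does not address incentives.

Our starting point is that monotonicity forces the integer decisions to
interact only in pairs. Hence a \emph{pairwise independent} lottery preserves
all incentives. It also preserves the variance of the total load, so it may
seem that nothing is gained. But that variance can be carried by rare plays in
which the load is far \emph{below} capacity. For identical fair bits and one
constraint, this is a classical property of parity constructions
(Example~\ref{ex:parity}); see \cite{bgp,austrin} for the theory of limited
independence. We are not aware of published bounds independent of $N$ for
heterogeneous agents and several constraints.

Our contributions are the following.
\begin{itemize}
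\item We prove that the guarantees achievable in all monotone games are exactly
those achievable by pairwise independent lotteries
(Section~\ref{sec:moment}).
\item For agents with ordered loads, we implement every MS-GNE of a monotone
game so that no play exceeds a constraint by more than $34\,m\,3^m$ individual
loads. A bound independent of $N$ must be exponential in $m$
(Section~\ref{sec:ordered}).
\item For arbitrary loads, we bound the expected violation of each constraint
by $49\sqrt m$ individual loads, measured in the Euclidean norm. This order is
optimal. We also give a bound that is independent of $m$ and logarithmic in
the number of actions (Section~\ref{sec:mean}).
\item For replicated populations, we show that the violation that can be
guaranteed in every play is either bounded or of order $\sqrt N$. Complete
positivity of the load covariance decides which
(Section~\ref{sec:replica}).
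\end{itemize}
Section~\ref{sec:examples} discusses three examples. The proofs are in the
appendices.

\subsection*{Notation and definitions}
Inequalities, absolute values and quotients of vectors are taken entrywise,
$\1$ is the all-ones vector, and $t_+=\max\{t,0\}$. The Euclidean norm is
$\|\cdot\|$. For a positive semidefinite matrix $B\succeq0$, we write
$\|u\|_B^2=u^\top Bu$. The set of probability distributions on a finite set
$\mc A$ is $\Delta(\mc A)$. A coordinate of $\xi\in[-1,1]^n$ is
\emph{fractional} if it lies in $(-1,1)$. A map $F$ is monotone if
$\langle F(x)-F(x'),x-x'\rangle\ge0$ on its domain. The letter $C$ denotes
absolute constants.

\begin{definition}[{\cite{berman}}]
A matrix is \emph{completely positive} if it equals $UU^\top$ for some matrix
$U$ with nonnegative entries. A symmetric matrix $Y$ is \emph{copositive} if
$v^\top Yv\ge0$ for all $v\ge0$. These two classes are mutually dual closed
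convex cones. \eod
\end{definition}

\begin{example}[Parities]\label{ex:parity}
Label $N=2^l-1$ devices by the nonzero vectors $v\in\mathbb F_2^l$. Draw
$\omega\in\mathbb F_2^l$ uniformly and switch device $v$ on if
$v^\top\omega=1$. The states are pairwise independent fair bits. The number of
active devices is $0$ if $\omega=0$ and $(N+1)/2$ otherwise. It never exceeds
its mean by more than $1/2$. \eod
\end{example}

\section{Generalized mixed-integer games with a coordinator}

We use the model of \cite{AG}. Each agent $i\in\mc I=\{1,\dots,N\}$, $N\ge2$,
has a discrete decision $a_i$ in a finite set $\mc A_i$, a continuous decision
$y_i$, and the cost $J_i^{\rm d}(\bm a)+J_i^{\rm c}(\bm y)$. The agents share
$m$ constraints,
\begin{equation}\label{eq:hard}
\sum_{j\in\mc I}\big(h_j(a_j)+h_j^{\rm c}(y_j)\big)\le\rho,
\qquad\rho\in\R^m .
\end{equation}
We call $h_i(a)\in\R^m$ the \emph{load} of action $a$.

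In the mixed extension, agent $i$ draws $a_i$ from $x_i\in\Delta(\mc A_i)$. Let
$f_i^b(\bm x_{-i})$ be the expectation of $J_i^{\rm d}(b,\bm a_{-i})$ when the
other agents draw independently. Stack these numbers into a vector $f_i$, and
the vectors $f_i$ into the pseudogradient $F^{\rm d}(\bm x)$. Agent $i$ solves
\begin{equation}\label{eq:game}
\begin{aligned}
\min_{(x_i,y_i)\in\Omega_i}\ \
&\langle f_i(\bm x_{-i}),x_i\rangle+J_i^{\rm c}(y_i,\bm y_{-i})\\
\text{s.t.}\quad\
&\sum_{j\in\mc I}\big(\E_{x_j}h_j(a_j)+h_j^{\rm c}(y_j)\big)\le\rho,
\end{aligned}
\end{equation}
where $\Omega_i$ collects its local constraints. A profile $(\bm x,\bm y)$ is
an MS-GNE if each $(x_i,y_i)$ solves \eqref{eq:game}. It is \emph{variational}
if the agents have a common multiplier for the shared constraints. Of the
assumptions in \cite{AG}, we need only the following.

\begin{assumption}\label{as:mon}
The map $F^{\rm d}$ is monotone on $\prod_{i\in\mc I}\Delta(\mc A_i)$. \eod
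\end{assumption}

\subsection*{Problem statement}
Fix an MS-GNE $(\bm x,\bm y)$. A \emph{lottery for $\bm x$} is a random profile
$\bm a$ such that $a_i$ has law $x_i$ for each $i$. The coordinator draws
$\bm a$ and reveals only $a_i$ to agent $i$. We require that this be a
constrained correlated equilibrium, in the sense of \cite{bernasconi}.

\begin{definition}\label{def:impl}
A lottery for $\bm x$ \emph{implements} $(\bm x,\bm y)$ if
\[
\E J_i^{\rm d}(\bm a)+J_i^{\rm c}(\bm y)\le
\E J_i^{\rm d}(\phi(a_i),\bm a_{-i})+J_i^{\rm c}(y_i',\bm y_{-i})
\]
for every $i\in\mc I$, every privately randomized rule
$\phi\colon\mc A_i\to\mc A_i$ and every $y_i'$ such that the law of
$\phi(a_i)$, together with $y_i'$, is feasible in \eqref{eq:game}. \eod
\end{definition}

In a given play, the left-hand side of \eqref{eq:hard} exceeds $\rho$ by at
most the \emph{excess load}
\[
Z=\sum_{i\in\mc I}\big(h_i(a_i)-\E h_i(a_i)\big)\in\R^m .
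\]
Our aim is an implementation with small excess load. We measure it against the
largest change that one agent can cause,
\[
\delta=\max_{i}\max_{a,b\in\supp x_i}\|h_i(a)-h_i(b)\|,\qquad
\delta_k=\max_{i}\max_{a,b\in\supp x_i}|(h_i(a)-h_i(b))_k| .
\]
The total number of actions in use is $\nu=\sum_i|\supp x_i|$. The local
constraints are left as in \eqref{eq:game}, since correlation between agents
does not affect them.

\section{Moment formulation of the implementation problem}\label{sec:moment}

In this section, we remove the costs from the problem. The first step is a
structural consequence of monotonicity. Closely related facts are known for
stable games \cite{hofbauer}, and we claim no novelty for it.

\begin{lemma}\label{le:pair}
Under Assumption~\ref{as:mon}, there are functions $\psi_i$ and $J_{ij}$ with
\begin{equation}\label{eq:pair}
J_i^{\rm d}(\bm a)=\psi_i(\bm a_{-i})+\sum_{j\ne i}J_{ij}(a_i,a_j)
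\end{equation}
for all $i\in\mc I$ and all profiles $\bm a$. \eod
\end{lemma}
\begin{proof}See Appendix~\ref{ap:moment}.\end{proof}

\begin{proposition}\label{pr:equiv}
Let $\bm x$ be a profile of mixed strategies.
\begin{enumerate}
\item[(i)] If \eqref{eq:pair} holds and $(\bm x,\bm y)$ is an MS-GNE, then every
pairwise independent lottery for $\bm x$ implements it. Moreover, for all
$a\in\supp x_i$ and $b\in\mc A_i$,
\begin{equation}\label{eq:incentive}
\E\big[J_i^{\rm d}(b,\bm a_{-i})-J_i^{\rm d}(\bm a)\,\big|\,a_i=a\big]
=f_i^b(\bm x_{-i})-f_i^a(\bm x_{-i}).
\end{equation}
\item[(ii)] Fix the loads and set $\rho=\sum_i\E h_i(a_i)$. Let $\mc P$ be a
closed convex set of lotteries for $\bm x$, none of which is pairwise
independent. There is a game without continuous variables, satisfying
Assumption~\ref{as:mon}, in which $\bm x$ is a variational MS-GNE that no
lottery in $\mc P$ implements. \eod
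\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{ap:moment}.\end{proof}

Thus, the coordinator needs to know only the strategies and the loads. By
\eqref{eq:incentive}, the gain from each deviation is unchanged, whether or not
that deviation is feasible. All upper bounds below use
Assumption~\ref{as:mon} only through \eqref{eq:pair}, so they hold for any
game with pairwise interactions.

\begin{remark}\label{rem:nonmon}
Some structure of the costs is necessary. For any $\bm x$ and any event, there
is a zero-sum game with equilibrium $\bm x$ in which every implementation gives
that event the same probability as independent play does
(Appendix~\ref{ap:moment}). \eod
\end{remark}

\section{Implementation via pairwise independent rounding}

We first state a general result on random signs. We then apply it to
equilibria and show that the resulting bounds cannot be substantially improved.

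\subsection{Balancing with pairwise independent signs}

\begin{theorem}\label{th:signs}
Let $G\in\R^{m\times n}$.
\begin{enumerate}
\item[(i)] If all entries of $G$ lie in $[0,1]$, there are pairwise independent
uniform signs $\eps\in\{-1,1\}^n$ such that $G\eps\le34\,m\,3^m\,\1$ with
probability one.
\item[(ii)] If all columns of $G$ have Euclidean norm at most $1$, there are
pairwise independent uniform signs such that
$\E|(G\eps)_k|\le\min\{49\sqrt m,\,C\log(2n)\}$ for every $k$. \eod
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:signs}.\end{proof}

By duality, part (i) says that the origin can be rounded to a nearly feasible
vertex without decreasing a given multilinear quadratic. We first move to an
extremal fractional point, and then show that the gain from this move pays for
the whole rounding. The main tool is Lemma~\ref{le:factor}. It splits a
diagonal covariance matrix into a part that leaves the loads unchanged and at
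most $2^m$ directions along which all loads fall together.

\subsection{Ordered loads: a bound in every play}\label{sec:ordered}

\begin{assumption}\label{as:order}
For each $i\in\mc I$ and all $a,b\in\supp x_i$, either $h_i(a)\le h_i(b)$ or
$h_i(b)\le h_i(a)$. \eod
\end{assumption}

This holds in every game with one shared constraint. It also holds for on/off
decisions and scalar integer quantities that consume the resources in
nonnegative, agent-dependent proportions.

\begin{theorem}\label{th:sure}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:mon} and~\ref{as:order}, the MS-GNE
$(\bm x,\bm y)$ has an implementation such that, with probability one,
\[
Z_k\le34\,m\,3^m\,\delta_k,\qquad k=1,\dots,m .
\]
\item[(ii)] For every even $m\ge2$, there are a game with binary actions and a
variational MS-GNE that satisfy both assumptions, with all $\delta_k=1$, such
that every implementation violates some shared constraint by more than
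$2^{m/2-7}$ with positive probability. \eod
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{ap:reduction} and~\ref{ap:exp}.\end{proof}

\begin{remark}
Suppose that the loads are ordered on the whole sets $\mc A_i$, and define
$\delta_k$ over these sets. Replace $\rho_k$ by $\rho_k-34\,m\,3^m\delta_k$.
Under Assumption~\ref{as:mon}, every MS-GNE of the tightened game has an
implementation that satisfies the original constraints \eqref{eq:hard} in every
play. As in the tightening used for large mixed-integer programs
\cite{vujanic}, the reserve does not grow with the population. \eod
\end{remark}

\begin{remark}\label{rem:product}
Suppose that each action has several components, the loads are additive over
them, and each $x_i$ is a product measure. If each component satisfies
Assumption~\ref{as:order}, we can use independent lotteries for different
components. The result is pairwise independent across agents, and the bounds
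add up. For each component, $m$ counts only the constraints that it affects.
\eod
\end{remark}

\subsection{Arbitrary loads: a bound in the mean}\label{sec:mean}

The next result needs no order or sign condition, so it also covers equality
constraints.

\begin{theorem}\label{th:mean}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:mon}, every MS-GNE has an implementation with
\[
\E|Z_k|\le\delta\,\min\{49\sqrt m,\ C\log\nu\},\qquad k=1,\dots,m .
\]
\item[(ii)] If $m$ is a power of two, there are a game with fewer than $2^{m+1}$
binary agents satisfying Assumption~\ref{as:mon} and a variational MS-GNE with
$\delta=1$, such that every implementation has $\max_k\E|Z_k|>\sqrt m/9$. \eod
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{ap:reduction} and~\ref{ap:had}.\end{proof}

In part (ii) all constraints are binding, so the expected violation of
constraint $k$ equals $\E|Z_k|/2$.

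\subsection{Replicated populations}\label{sec:replica}

We now identify the obstacle to a bound in every play. Fix finitely many agent
types, each with a mixed strategy and arbitrary loads. Let
$\Sigma\in\R^{m\times m}$ be the sum over the types of the covariance matrices
of their loads. For the population with $n$ agents of each type, let $D_n$ be
the least number with the following property: in every game with these loads
that satisfies Assumption~\ref{as:mon}, each MS-GNE with these mixed strategies
has an implementation with $Z\le D_n\1$ in every play.

\begin{theorem}\label{th:cp}
If $\Sigma$ is completely positive, then $\sup_nD_n<\infty$. Otherwise,
$D_n=\Theta(\sqrt n)$. The constants depend on the types. \eod
\end{theorem}
\begin{proof}See Appendix~\ref{ap:cp}.\end{proof}

For $m\le4$, a positive semidefinite matrix is completely positive exactly when
its entries are nonnegative \cite{berman}. The criterion then says that no two
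total loads are negatively correlated.

\section{Illustrative examples}\label{sec:examples}

\subsection{Demand-side management with on/off devices}
Consider a fixed-power variant of the problem in \cite[Section~5.1]{AG}. Each
household switches one device in each hour, the price is affine in the total
consumption, and there is one capacity per hour. The costs have the form
\eqref{eq:pair}. Take an MS-GNE whose strategies are products over the hours.
By Remark~\ref{rem:product}, it has an implementation that never exceeds any
hourly capacity by more than $102$ times the largest device rating. This holds
for any number of households and hours, and for any ratings and probabilities.

\subsection{Discrete-flow control}
As in \cite[Section~5.3]{AG}, let each agent send a flow in
$\{0,\dots,\bar a\}$ along a fixed path, here with affine congestion costs.
Then \eqref{eq:pair} and Assumption~\ref{as:order} hold, so the bound of
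Theorem~\ref{th:sure} applies. For large networks, Theorem~\ref{th:mean} is
more informative. If each path has at most $t$ links, then
$\delta\le\bar a\sqrt t$. The expected overload of each link can thus be made
$O(\bar a\sqrt t\log(N(\bar a+1)))$, whatever the number of links.

\subsection{Choice between two resources}
Let each agent choose one of two stations, $a_i\in\{-1,1\}$, each with capacity
$N/2$. The two loads are negatively correlated. Take
\[
J_i^{\rm d}(\bm a)=\sum_{j\ne i}\frac{a_ia_j}{i-j}.
\]
This game is monotone, and uniform randomization is a variational MS-GNE. The
proof of Proposition~\ref{pr:equiv}(ii) shows that every implementation has
$\E(\sum_ia_i)^2=N$. Hence some play overloads a station by at least
$\sqrt N/2$. Nevertheless, Theorem~\ref{th:mean} gives an implementation whose
expected overload is bounded by an absolute constant.

\section{Conclusion}
In monotone mixed-integer games, correlation can reduce the expected constraint
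violation of an MS-GNE to a level independent of the number of agents, with no
change in incentives. For ordered loads, the same holds in every play. The
lottery in Theorem~\ref{th:cp} is explicit once a nonnegative factorization of
$\Sigma$ is given. Those in Theorems~\ref{th:sure} and~\ref{th:mean} solve
finite linear programs, but we have not proved that they can be found in
polynomial time. Efficient and distributed constructions that attain these
bounds are left open, as is the exact base of the exponential in
Theorem~\ref{th:sure}.

\appendix

\section{Proofs of Lemma \ref{le:pair} and Proposition \ref{pr:equiv}}
\label{ap:moment}

\textit{Lemma~\ref{le:pair}:}
Fix a profile $\bm a^0$. Let $S_i$ be the operator that substitutes $a_i^0$ for
$a_i$ in a function of $\bm a$, and let $\partial_i=\mathrm{Id}-S_i$. These
operators commute. Apply monotonicity to two pure profiles that agree outside
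$\{i,j\}$ and have the entries $(a_i,a_j)$ and $(a_i^0,a_j^0)$. This gives
$\partial_i\partial_j(J_i^{\rm d}+J_j^{\rm d})\ge0$. The entries $(a_i,a_j^0)$
and $(a_i^0,a_j)$ give the reverse inequality. Hence, for distinct $i,j,k$ and
$\partial=\partial_i\partial_j\partial_k$,
\[
\partial J_i^{\rm d}=-\partial J_j^{\rm d}=\partial J_k^{\rm d}
=-\partial J_i^{\rm d},
\]
so $\partial J_i^{\rm d}=0$. Now expand
$J_i^{\rm d}=S_iJ_i^{\rm d}+\prod_{j\ne i}(S_j+\partial_j)\,\partial_iJ_i^{\rm d}$.
In the product, only terms with at most one factor $\partial_j$ survive. Each
depends on $a_i$ and at most one other action. \qedd

\medskip
\textit{Proposition~\ref{pr:equiv}(i):}
Given $a_i=a$, each $a_j$ with $j\ne i$ still has law $x_j$. Since $\psi_i$
cancels, \eqref{eq:pair} yields \eqref{eq:incentive}. If $\phi(a_i)$ has law
$x_i'$, the rule $\phi$ therefore changes the expected discrete cost by
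$\langle f_i(\bm x_{-i}),x_i'-x_i\rangle$. The inequality in
Definition~\ref{def:impl} follows from optimality in \eqref{eq:game}. \qedd

\medskip
\textit{Proposition~\ref{pr:equiv}(ii):}
The pair marginals of the lotteries in $\mc P$ form a compact convex set that
does not contain $(x_i\otimes x_j)_{i<j}$. By separation, there is
$q(\bm a)=\sum_{i<j}q_{ij}(a_i,a_j)$ whose expectation under each lottery in
$\mc P$ is strictly larger than under independent play. All these lotteries
have the same marginals. We may therefore subtract functions of one variable
so that $q_{ij}$ has mean zero in each argument when the other is fixed. Then
$\E q>0$ on $\mc P$.

Put $q_{ji}(a_j,a_i)=q_{ij}(a_i,a_j)$, $\Omega_i=\Delta(\mc A_i)$ and
\[
J_i^{\rm d}(\bm a)=\sum_{j\ne i}\frac{q_{ij}(a_i,a_j)}{i-j},
\qquad\text{so that}\qquad
\sum_iJ_i^{\rm d}=0,\quad\sum_i i\,J_i^{\rm d}=q .
\]
This is a zero-sum polymatrix game \cite{cai}. Its pseudogradient is linear and
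skew-symmetric, hence monotone, and it vanishes at $\bm x$. So $\bm x$ is a
variational MS-GNE with multiplier zero. An agent that ignores its
recommendation and draws afresh from $x_i$ remains feasible and has expected
cost zero. Thus every implementation has $\E J_i^{\rm d}\le0$ for all $i$.
These numbers sum to zero, so they all vanish, and $\E q=0$. \qedd

\medskip
\textit{Remark~\ref{rem:nonmon}:}
Write the indicator of the event in its Hoeffding decomposition
$\sum_{S\subseteq\mc I}q_S$. Here $q_S$ depends only on the actions in $S$ and
has mean zero in each of them. For each $S$ with $|S|\ge2$, choose distinct
$i,j\in S$, add $q_S/(i-j)$ to the cost of $i$, and add $q_S/(j-i)$ to that of
$j$. Again $F^{\rm d}(\bm x)=0$, and the argument above gives
$\E\sum_{|S|\ge2}q_S=0$ in every implementation. The terms with $|S|=1$ have
mean zero as well. \qedd

\section{Proof of Theorem \ref{th:signs}}\label{ap:signs}

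Throughout this appendix, a \emph{test function} is
\[
q(\xi)=\xi^\top Q\xi+c^\top\xi,\qquad
Q\text{ symmetric with zero diagonal}.
\]
Random signs are uniform and pairwise independent if and only if
$\E q(\eps)=0$ for all test functions. The duality that we use is standard for
limited independence \cite{bgp,austrin}.

\subsection{Rounding with controlled second moments}

The first lemma is a form of Bansal's sub-isotropic rounding \cite{bansal}. The
second is a variant of the covariance bounds in \cite{nikolov,harshaw}. We
include the short proofs.

\begin{lemma}\label{le:round}
Let $\xi\in[-1,1]^n$, let $B\succeq0$, and let $V\subseteq\R^n$ be a subspace of
codimension at most $L$. There is a random point
$\xi'\in(\xi+V)\cap[-1,1]^n$ with mean $\xi$ and at most $2L$ fractional
coordinates, such that
$\E\|\xi'-\xi\|_B^2\le2\sum_iB_{ii}\Var(\xi_i')$. \eod
\end{lemma}
\begin{proof}
Suppose that the current point has $s>2L$ fractional coordinates. Restrict $B$
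to them and rescale its nonzero diagonal entries to one. Rows with zero
diagonal vanish. The trace is at most $s$, so at most $s/2$ eigenvalues exceed
$2$. Hence $\|u\|_B^2\le2\sum_iB_{ii}u_i^2$ on a subspace of dimension at least
$s/2>L$ supported on these coordinates. This subspace contains a nonzero
$u\in V$. Move along $u$ or $-u$ until a new coordinate reaches $\pm1$, with
probabilities that make the mean step zero. The process stops within $n$
steps. Martingale increments are orthogonal, so their second moments add up.
\end{proof}

If $r_i=1-|\xi_i|$, then any random point of the cube with mean $\xi$ has
\begin{equation}\label{eq:var}
\Var(\xi_i')\le1-\xi_i^2\le2r_i .
\end{equation}

\begin{lemma}\label{le:round2}
Let the columns of $G$ have norm at most $1$. Let $\xi\in[-1,1]^n$,
$W=\diag(\1-|\xi|)$ and $B_1,B_2\succeq0$. There is a random vertex $\eps$ with
mean $\xi$ such that $u=\eps-\xi$ satisfies
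\[
\E\big(\|u\|_{B_1}^2+\|Gu\|_{B_2}^2\big)\le4\tr(WB_1)+16\tr B_2 .
\]
\end{lemma}
\begin{proof}
Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B_2$, padded with
zeros. Choose $l_0$ with $2^{l_0}\ge n$. For $l=l_0,\dots,0$, apply
Lemma~\ref{le:round} to the current point with $L=2^l-1$ and
$B=B_1+\beta_{2^l}G^\top G$. As $V$, take the vectors $v$ for which $Gv$ is
orthogonal to the first $\min\{L,m\}$ eigenvectors of $B_2$. On $V$ we have
$\|v\|_{B_1}^2+\|Gv\|_{B_2}^2\le\|v\|_B^2$, and
$B_{ii}\le(B_1)_{ii}+\beta_{2^l}$.

Phase $l$ starts with at most $2^{l+2}$ fractional coordinates, and the last
phase ends at a vertex. Summing over the phases gives the bound
$2\sum_i(B_1)_{ii}\Var(\eps_i)+8\sum_l2^l\beta_{2^l}$. We conclude by
\eqref{eq:var} and $\sum_l2^l\beta_{2^l}\le2\tr B_2$.
\end{proof}

\subsection{A factorization for nonnegative loads}

\begin{lemma}\label{le:factor}
Let $G\in[0,1]^{m\times n}$, $r\in(0,1]^n$ and $W=\diag(r)$. There are at most
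$2^m$ vectors $z_j$ and a matrix $R\succeq0$ such that
\begin{equation}\label{eq:factor}
W=\sum_jz_jz_j^\top+R,\qquad GR=0,\qquad Gz_j\ge0,
\end{equation}
and $\sum_j\|z_j/r\|_\infty\|Gz_j\|_\infty\le\Gamma:=2\cdot3^m$. \eod
\end{lemma}
\begin{proof}
\textit{Construction:}
We build matrices $GW^{1/2}=G_0\ge G_1\ge\dots\ge G_m=0$, ordered entrywise,
such that each column of $G_s$ has at most $m-s$ nonzero entries.

Given $G_s$ with $s<m$, consider each set $F$ of $m-s$ rows. Let $I_F$ be the
set of columns of $G_s$ whose support is exactly $F$, and skip $F$ if $I_F$ is
empty. For a nonnegative unit vector $\beta$ supported on $I_F$, define
\[
t(\beta)_i=\min_{k\in F}\frac{(G_s)_{ki}}{(G_s\beta)_k}>0\quad(i\in I_F),
\qquad t(\beta)_i=0\quad(i\notin I_F).
\]
These unit vectors form a set homeomorphic to a simplex, and
$\beta\mapsto t(\beta)/\|t(\beta)\|$ maps it continuously to itself. Brouwer's
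theorem gives $\beta_F$ and $\kappa_F>0$ with $t(\beta_F)=\kappa_F\beta_F$.
Thus
\begin{equation}\label{eq:perron}
\kappa_F(G_s\beta_F)_k(\beta_F)_i\le(G_s)_{ki}\qquad\text{for all }k,i,
\end{equation}
and for each $i\in I_F$ equality holds for some $k\in F$. Multiplying by
$(\beta_F)_i$ and summing over $i$ gives $\kappa_F\le1$.

Set $P_s=\sum_F\kappa_F\beta_F\beta_F^\top$ and $G_{s+1}=G_s(I-P_s)$. The sets
$I_F$ are disjoint. So \eqref{eq:perron} shows that $0\le G_{s+1}\le G_s$ and
that each column with $m-s$ nonzero entries loses at least one.

Let $U_0=I$ and $U_{s+1}=U_s(I-P_s)$, so that $G_s=G_0U_s$. The vectors
$\beta_F$ of one stage are orthonormal, hence
\[
U_sU_s^\top-U_{s+1}U_{s+1}^\top
=\sum_{|F|=m-s}\kappa_F(2-\kappa_F)\,U_s\beta_F\beta_F^\top U_s^\top .
\]
Summing over $s$ gives \eqref{eq:factor} with
\[
z_F=\sqrt{\kappa_F(2-\kappa_F)}\;W^{1/2}U_s\beta_F,\qquad
R=W^{1/2}U_mU_m^\top W^{1/2}.
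\]

\textit{Size of the vectors:}
Fix a row $k$, and let $\gamma_l$ be the transpose of row $k$ of $G_l$. The
matrix $P_l$ has nonnegative entries, and
$P_l\gamma_l=\gamma_l-\gamma_{l+1}\le\gamma_l$. Consequently, for $\alpha\ge0$,
\[
|b|\le\alpha\gamma_{l+1}\quad\Longrightarrow\quad
|(I-P_l)b|\le2\alpha\gamma_l .
\]
For $|F|=m-s$, the vector $b=\kappa_F(G_s\beta_F)_k\,\beta_F$ satisfies
$0\le b\le\gamma_s$ by \eqref{eq:perron}. Applying the implication for
$l=s-1,\dots,0$ gives $|U_sb|\le2^s\gamma_0\le2^sW^{1/2}\1$. Therefore
\[
(Gz_F)_k\,|z_F|=(2-\kappa_F)W^{1/2}|U_sb|\le2^{s+1}r .
\]
This holds for every $k$, so $\|z_F/r\|_\infty\|Gz_F\|_\infty\le2^{s+1}$.
Finally, $\sum_s\binom ms2^{s+1}\le2\cdot3^m$.
\end{proof}

\subsection{Proof of part (i)}

Let $D=34\,m\,3^m$. By separation, it suffices to find, for each test function
$q$, a vertex $\eps$ with $G\eps\le D\1$ and $q(\eps)\ge0$.

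\textit{An extremal point:}
Put $T=4\Gamma$ and $t_1=1+T\ln(8\Gamma)$. Let $(\xi,t)$ solve
\begin{equation}\label{eq:extremal}
\max\big\{e^{-t/T}q(\xi)\ :\ \xi\in[-1,1]^n,\ 1\le t\le t_1,\ G\xi\le t\1\big\}.
\end{equation}
The pair $(0,1)$ is feasible, so $q(\xi)\ge0$. If $\xi$ is a vertex, it meets
the final estimate below. Otherwise, restrict $G$ and $Q$ to the fractional
coordinates of $\xi$, and extend vectors by zero when they are arguments of
$q$. On these coordinates, let $r=\1-|\xi|$ and $W=\diag(r)$. By optimality,
$Q$ is negative semidefinite on $\ker G$. Take $z_j$ and $R$ from
Lemma~\ref{le:factor}. We claim that
\begin{equation}\label{eq:claim}
\ell:=\sum_jz_j^\top Qz_j\le q(\xi)/4 .
\end{equation}

\textit{The case $t<t_1$:}
Let $Gz\ge0$, $\|z/r\|_\infty=1$ and $g=\|Gz\|_\infty$. The pair $(\xi-z,t)$ is
feasible in \eqref{eq:extremal}, which gives
$z^\top Qz\le\nabla q(\xi)^\top z$. The pair $(\xi+\tau z,t+\tau g)$ is feasible
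for small $\tau>0$, which gives $\nabla q(\xi)^\top z\le g\,q(\xi)/T$. By
homogeneity,
\[
z_j^\top Qz_j\le\|z_j/r\|_\infty\|Gz_j\|_\infty\,q(\xi)/T .
\]
Summing over $j$ proves \eqref{eq:claim}.

\textit{The case $t=t_1$:}
Let $q_1\ge0$ be the maximum of $q$ over the points that are feasible in
\eqref{eq:extremal} with $t=1$. Optimality gives $q(\xi)\ge8\Gamma q_1$. Let
$Gz\ge0$, $\|z\|_\infty=1$ and $\alpha=1/(1+\|Gz\|_\infty)$. Both $-z$ and
$\alpha z$ are feasible with $t=1$, so
\[
(1+\alpha)z^\top Qz=q(-z)+q(\alpha z)/\alpha\le(1+1/\alpha)\,q_1 .
\]
That is, $z^\top Qz\le(1+\|Gz\|_\infty)q_1$. By homogeneity,
\[
z_j^\top Qz_j\le\big(\|z_j\|_\infty^2+\|z_j\|_\infty\|Gz_j\|_\infty\big)q_1 .
\]
We have $\|z_j\|_\infty\le1$, because $z_jz_j^\top\preceq W\preceq I$, and also
$\|z_j\|_\infty\le\|z_j/r\|_\infty$. Hence
$\ell\le(2^m+\Gamma)q_1\le2\Gamma q_1$, which proves \eqref{eq:claim}.

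\textit{Rounding:}
Let $\tilde Q=W^{1/2}QW^{1/2}$ and $\tilde R=W^{-1/2}RW^{-1/2}$. Let $P$ be the
orthogonal projection onto the orthogonal complement of the vectors
$W^{-1/2}z_j$. By \eqref{eq:factor}, $\tilde RP=P$. So both $P$ and
$\tilde R-P=(I-P)\tilde R(I-P)\succeq0$ have their ranges in that of
$\tilde R$. Since $GR=0$, the form $\tilde Q$ is negative semidefinite on this
range. As $\tr\tilde Q=0$, we obtain
\[
\tr(\tilde QP)\ge\tr(\tilde Q\tilde R)=-\ell .
\]

Let $V=W^{1/2}\operatorname{range}(P)$. It lies in $\ker G$ and has codimension
at most $2^m$. The matrix $B=-W^{-1/2}P\tilde QPW^{-1/2}$ is positive
semidefinite, has $\tr(WB)\le\ell$, and satisfies $\|u\|_B^2=-u^\top Qu$ on
$V$. Lemma~\ref{le:round}, \eqref{eq:var} and \eqref{eq:claim} give a random
point $\xi'$ with the same loads as $\xi$ and
\[
\E q(\xi')=q(\xi)-\E\|\xi'-\xi\|_B^2\ge q(\xi)-4\ell\ge0 .
\]
It has at most $2^{m+1}$ fractional coordinates. Round them independently and
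without bias. Since $q$ is multilinear, its expectation is unchanged, so some
outcome $\eps$ has $q(\eps)\ge0$. Each load of this outcome is at most
\[
t_1+2^{m+2}=1+8\cdot3^m\ln(16\cdot3^m)+2^{m+2}\le34\,m\,3^m .
\]
\qedd

\subsection{Proof of part (ii)}

By linear programming duality, a bound $D$ follows if, for each probability
vector $\lambda\in\R^m$ and each test function $q$, some vertex satisfies
$q(\eps)-\sum_k\lambda_k|(G\eps)_k|\ge-D$. Let $\Lambda=\diag(\lambda)$ and
\[
\psi(v)=\sqrt{1+\|v\|_\Lambda^2}\ \ge\ \sum_k\lambda_k|v_k| .
\]
The function $\psi$ is $1$-Lipschitz for $\|\cdot\|_\Lambda$, and its Hessian is
at most $\Lambda$.

\textit{An extremal point:}
Let $\xi$ maximize $\Psi(\xi)=q(\xi)-\psi(G\xi)$ over the cube, so that
$\Psi(\xi)\ge-1$. If $\xi$ is a vertex, we are done. Otherwise, restrict $G$
and $Q$ to its fractional coordinates, and define $r$ and $W$ as before.
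Comparing $\xi$ with $\xi\pm z$ for $|z|\le r$, and then scaling, gives for all
$z$
\begin{equation}\label{eq:second}
z^\top Qz\le\min\big\{\|z/r\|_\infty\|Gz\|_\Lambda,\
\tfrac12\|Gz\|_\Lambda^2\big\}.
\end{equation}
In particular, $B=\frac12G^\top\Lambda G-Q\succeq0$. By the bound on the
Hessian, any random vertex $\eps=\xi+u$ with mean $\xi$ satisfies
$\E\Psi(\eps)\ge-1-\E\|u\|_B^2$.

\textit{Rounding:}
Let $S=GWG^\top$ and
\[
M=(W^{-1}+G^\top G)^{-1}=W-K,\qquad K=WG^\top(I+S)^{-1}GW .
\]
Since $u=MW^{-1}u+MG^\top Gu$, we have
$\|u\|_B^2\le2\|u\|_{B_1}^2+2\|Gu\|_{B_2}^2$, where
\[
B_1=W^{-1}MBMW^{-1},\qquad B_2=GMBMG^\top .
\]
Moreover, $\tr(WB_1)+\tr B_2=\tr(BM)$. So Lemma~\ref{le:round2} gives a random
vertex with $\E\|u\|_B^2\le32\tr(BM)$. From $\tr(QW)=0$ and
$GMG^\top=S(I+S)^{-1}\preceq I$, we get $\tr(BM)\le\frac12+\tr(QK)$. Hence some
vertex satisfies
\begin{equation}\label{eq:meanloss}
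\Psi(\eps)\ge-17-32\tr(QK).
\end{equation}

\textit{Bounds on the trace:}
Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $S$, with eigenvalues
$\sigma_j\in[0,n]$, and put $z_j=WG^\top e_j$. Then $\|z_j/r\|_\infty\le1$,
$Gz_j=\sigma_je_j$ and $\sum_j\|e_j\|_\Lambda^2=1$. By \eqref{eq:second},
\[
\tr(QK)=\sum_j\frac{z_j^\top Qz_j}{1+\sigma_j}
\le\sum_j\|e_j\|_\Lambda\le\sqrt m .
\]
With \eqref{eq:meanloss}, this gives the bound $49\sqrt m$.

For the other bound, the terms with $\sigma_j\le1$ contribute at most $1/2$, by
the second estimate in \eqref{eq:second}. Group the remaining indices into the
sets $I_b=\{j:2^{b-1}<\sigma_j\le2^b\}$, $1\le b\le\lceil\log_2n\rceil$. Put
$\tau_b=\sum_{j\in I_b}\|e_j\|_\Lambda^2$ and
$z=\sum_{j\in I_b}\eta_jz_j/\sqrt{1+\sigma_j}$, with independent uniform signs
$\eta_j$. Each entry of $z/r$ is a Rademacher sum of variance at most
$2^{1-b}$. Hoeffding's inequality and a union bound give
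$\E\|z/r\|_\infty^2\le C2^{-b}\log(2n)$. Also,
$\E\|Gz\|_\Lambda^2\le2^b\tau_b$. By \eqref{eq:second} and the Cauchy--Schwarz
inequality, the contribution of $I_b$ is
\[
\E\,z^\top Qz\le\sqrt{C\tau_b\log(2n)} .
\]
Since $\sum_b\tau_b\le1$, summing over $b$ gives $\tr(QK)\le C\log(2n)$. \qedd

\section{Proofs of Theorems \ref{th:sure}(i) and \ref{th:mean}(i)}
\label{ap:reduction}

By Lemma~\ref{le:pair} and Proposition~\ref{pr:equiv}(i), it suffices to
construct a pairwise independent lottery. We round one binary digit at a time,
following Lov\'asz, Spencer and Vesztergombi \cite{lsv}.

Suppose first that all probabilities are multiples of $2^{-l_0}$. For
$l=l_0,\dots,1$, the current probabilities are multiples of $2^{-l}$, and we
proceed as follows. For each agent, the number of actions $a$ with $2^lx_i(a)$
odd is even. Match these actions in pairs $(a,b)$. Under
Assumption~\ref{as:order}, orient each pair so that $h_i(a)\ge h_i(b)$. Let
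$G^{(l)}$ have one column $h_i(a)-h_i(b)$ for each pair, over all agents. There
are at most $\nu/2$ columns.

Conditionally on the past, draw signs $\eps^{(l)}$ from
Theorem~\ref{th:signs}. For Theorem~\ref{th:sure}, use part (i) after dividing
each nonzero row $k$ by $\delta_k$. For Theorem~\ref{th:mean}, use part (ii)
after dividing by $\delta$; the case $\delta=0$ is trivial. For a pair with
sign $\eps$, add $2^{-l}\eps$ to $x_i(a)$ and subtract it from $x_i(b)$. The
new vectors are probability distributions with entries in $2^{1-l}\mathbb Z$,
and their supports do not grow. After the last step they are pure actions.

The increments have conditional mean zero, and those of different agents are
conditionally uncorrelated. So $x_i(a)$ and, for $i\ne j$, $x_i(a)x_j(b)$ are
martingales. The final profile is therefore a pairwise independent lottery for
the initial $\bm x$. Its excess load is
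$Z=\sum_l2^{-l}G^{(l)}\eps^{(l)}$, and both bounds follow from
$\sum_l2^{-l}\le1$.

For general $\bm x$, take dyadic approximations supported in the sets
$\supp x_i$. A subsequence of the resulting laws converges, since the set of
profiles is finite. The limit has the required properties. \qedd

\section{Proof of Theorem \ref{th:sure}(ii)}\label{ap:exp}

Write $m=2p+2$, $K=2^p$ and $D=K/32$. We construct $G\in[0,1]^{m\times N}$,
with an entry $1$ in each row, such that no pairwise independent uniform signs
satisfy $G\eps\le D\1$ surely. Give agent $i$ two equally likely actions, whose
loads are $0$ and column $i$ of $G$. Then $Z=G\eps/2$ and $D/2=2^{m/2-7}$, so
Proposition~\ref{pr:equiv}(ii) completes the proof.

\textit{The matrix:}
For $j=1,\dots,K$, let $\theta_j=2^{-j}$ and take $n_j=K^4\theta_j^{-4}$ columns
of type $j$. Define functions of $j$ by
\[
u_0=j-\frac{K+1}2,\quad u_{l+1}=|u_l|-\frac K{2^{l+2}},\quad
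A_l=\theta\,2^{u_l},\quad B_l=\theta\,2^{-u_l}.
\]
By induction, $u_l$ takes exactly $K/2^l$ values, spaced one apart and
symmetric about zero. Hence $u_p=0$ and $A_p=B_p=\theta$. The rows of $G$ are
the $2p+2$ functions
\[
1,\qquad\theta,\qquad(A_l-B_l)_+,\qquad(B_l-A_l)_+\qquad(0\le l<p),
\]
each divided by its maximum. This folding is adapted from the polyhedral
approximation of the second-order cone \cite{bental}; see also \cite{kaibel}.

\textit{A conic inequality:}
Suppose that signs as above exist. Let $s_j$ be minus the sum of the signs of
type $j$. Then $|s_j|\le n_j$, and the $s_j$ are uncorrelated with mean zero
and variance $n_j$. For a function $f$ of $j$, write
$[f]=\sum_j(s_j+D)f(j)$. Each row function satisfies
$-\sum_js_jf(j)\le D\max f\le D\sum_jf(j)$, so $[f]\ge0$.

We claim that $[A_l],[B_l]\ge0$ and $[A_l][B_l]\ge[\theta]^2$ for all $l$. This
is clear for $l=p$. Assume it for $l+1$. With $c=2^{K/2^{l+2}}$, we have
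$\max\{A_l,B_l\}=cA_{l+1}$ and $\min\{A_l,B_l\}=B_{l+1}/c$. The numbers
\[
\mu=[B_{l+1}]/c,\qquad\alpha=[(A_l-B_l)_+],\qquad\beta=[(B_l-A_l)_+]
\]
are nonnegative. We have $[A_l]=\mu+\alpha$ and $[B_l]=\mu+\beta$, so
\[
[A_l][B_l]\ge\mu(\mu+\alpha+\beta)=[A_{l+1}][B_{l+1}] .
\]
This proves the claim. Now $A_0$ is a positive constant and
$B_0=\theta^2/A_0$. Therefore $X_0=[1]$, $X_1=[\theta]$ and $X_2=[\theta^2]$
are nonnegative and satisfy $X_1^2\le X_0X_2$.

\textit{A pointwise bound:}
Let $s=\sum_js_j$. We show that every outcome satisfies
\begin{equation}\label{eq:cert}
\sum_j\frac{s_jX_1}{n_j\theta_j}\le
\sum_j\frac{s_j^2}{4n_j}+\frac{X_2^2}{12K^4}+\frac1{192}+16s_+ .
\end{equation}
We may assume $X_1>0$. Put $\vartheta=X_2/X_1>0$, so that
$X_1\le\vartheta X_0$. For each $j$,
\begin{equation}\label{eq:amgm}
\frac{s_jX_1}{n_j\theta_j}\le\frac{s_j^2}{4n_j}+\frac{X_1^2\theta_j^2}{K^4}.
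\end{equation}
Over the indices with $\theta_j\le\vartheta/4$, the last terms sum to at most
$X_2^2/(12K^4)$. If other indices exist, then $\vartheta<2$, and there are two
cases for them.
\begin{itemize}
\item If $X_0\le2KD$, then $X_1\le K^2/8$, and their last terms in
\eqref{eq:amgm} sum to at most $1/192$.
\item If $X_0=s+KD>2KD$, then $X_0\le2s$. By $|s_j|\le n_j$, their terms on the
left of \eqref{eq:cert} sum to at most $8X_1/\vartheta\le8X_0\le16s$.
\end{itemize}
This proves \eqref{eq:cert}.

\textit{Expectations:}
The left-hand side of \eqref{eq:cert} has mean $K$, and
$\E X_2^2\le K^5+D^2$. The constant row gives $s\ge-D$. Since $\E s=0$, it
follows that $\E s_+\le D$. We obtain
\[
K\le\frac K4+\frac K{12}+\frac1{96}+\frac K2,
\]
which is false for $K\ge1$. \qedd

\section{Proof of Theorem \ref{th:mean}(ii)}\label{ap:had}

Let $v_1,\dots,v_m$ be the columns of a Hadamard matrix, scaled to unit norm.
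For $l=1,\dots,m$, take $2^l$ agents with equally likely actions
$a\in\{-1,1\}$ and loads $av_l/2$. Let $Y_l$ be the sum of their actions and
$Y=\max_l|Y_l|$. Since $Y_l=2v_l^\top Z$, we have
$Y\le2\sum_k|Z_k|/\sqrt m$. For a pairwise independent lottery,
\[
m=\E\sum_l2^{-l}Y_l^2\le\E\sum_l\min\{2^l,2^{-l}Y^2\}\le4\,\E Y .
\]
Hence $\max_k\E|Z_k|\ge\sqrt m/8$. Apply Proposition~\ref{pr:equiv}(ii) to the
set of lotteries with $\max_k\E|Z_k|\le\sqrt m/9$. \qedd

\section{Proof of Theorem \ref{th:cp}}\label{ap:cp}

By Proposition~\ref{pr:equiv}, $D_n$ is the least $D$ such that some pairwise
independent lottery has $Z\le D\1$ surely.

\textit{Lower bound:}
If $\Sigma$ is not completely positive, there is a copositive $Y$ with
$\tr(Y\Sigma)<0$. Pairwise independence gives $\E ZZ^\top=n\Sigma$, so
\[
0\le\E\,(D_n\1-Z)^\top Y(D_n\1-Z)=D_n^2\,\1^\top Y\1+n\tr(Y\Sigma).
\]
Hence $D_n\ge c\sqrt n$ for some $c>0$.

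\textit{Reduction to counts:}
For each type, count the agents that use each action in its support, omitting
one reference action. Under independent play, the vector of these counts has
mean $n\bar x$ and a positive definite covariance matrix $nV$. The excess load
is a fixed matrix $A$ times the centered count vector, and $AVA^\top=\Sigma$.

Given any random vector of admissible counts, assign the actions in uniformly
random order within each type, independently across types. The pair marginals
then depend only on the first two moments of the counts. It thus suffices to
construct counts with mean $n\bar x$ and covariance $nV$. We need to do so only
for large $n$.

\textit{Upper bounds:}
Suppose that $\Sigma=UU^\top$ with $U\ge0$, and let $\Sigma^+$ be the
pseudoinverse. The matrix $\Xi=VA^\top\Sigma^+U$ satisfies $A\Xi=U$. The
remainder $V-\Xi\Xi^\top=V-VA^\top\Sigma^+AV$ is positive semidefinite, with
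range in $\ker A$. Hence $V=\sum_jz_jz_j^\top$ for finitely many vectors with
$Az_j\ge0$.

Choose $n_0$ with $n_0V\succeq I/4$, and a bounded centered random vector
$\zeta$ with covariance $n_0V-I/4$. For a small constant $\gamma>0$, let the
$\eta_j$ be centered variables with the two values $-\gamma n$ and
$(n-n_0)/(\gamma n)$. Their variance is $n-n_0$. Take all these variables
independent, and set
\[
w=n\bar x+\zeta+\sum_j\eta_jz_j .
\]
Given $w$, round its coordinates independently. A coordinate $k+f$, with
$k\in\mathbb Z$ and $|f|\le1/2$, goes to $k\pm1$ with probabilities
$(1/2\pm f)^2/2$, and to $k$ otherwise. The error has mean zero, variance
$1/4$ and size at most $3/2$. The rounded vector therefore has mean $n\bar x$
and covariance $nV$.

If $\gamma$ is small and $n$ is large, all counts are nonnegative, including
those of the reference actions. Moreover,
$Z\le\gamma^{-1}\sum_jAz_j+O(1)\1$, which is bounded. If $\Sigma$ is not
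completely positive, use any factorization $V=\sum_jz_jz_j^\top$ and
$\eta_j=\pm\sqrt{n-n_0}$. This gives $D_n=O(\sqrt n)$. \qedd

\end{document}
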